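# Identifiability of active Hodgkin-Huxley dendritic trees from somatic voltage clamp, up to Rall's reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltage clamp controls the membrane potential only at the electrode. In a neuron with dendrites, the recorded current therefore mixes the channel kinetics with the shape of the cell and the distribution of its channels. We determine what such data identify for generalized Hodgkin-Huxley (HH) cable models on a finite tree. The tree, its piecewise smooth taper, the piecewise continuous channel densities and the meromorphic rate functions are all unknown. We assume that the dendrites are *active*: at each point, the rates of the channels present have a complex pole that does not cancel in the rate of change of the total conductance. The classical sodium and potassium channels have this property.

We prove that two such neurons have the same noise-free somatic responses to small, brief commands if and only if they coincide after sibling branches that are scaled electrotonic copies have been merged, as in Rall's construction. Up to this merging, one electrode determines the tree, its electrotonic lengths and taper, and the space-clamped response of every patch of membrane. If the gates also have distinct time-constant functions and nonconstant steady-state curves, then the channel types, exponents, reversal potentials, kinetics and density profiles are identifiable, up to constant affine changes of the gating variables. For passive dendrites, not even the number of branches is identifiable.

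## 1. Introduction

Hodgkin and Huxley obtained their model from an axon whose potential was held uniform by an axial wire [1]. Identifiability analyses of voltage clamp data have generally kept this assumption. Csercsik and colleagues showed that the conductance and steady-state parameters of a two-gate current cannot be estimated separately [2]. Walch and Eisenberg treated any number of gates [3]. They showed that the time constants and the product $g\prod m_{i,\infty}^{p_i}$ are identifiable, traced the unidentifiability of the factors to rescalings of the gates, and conjectured that the exponents are identifiable.

In most neurons the potential cannot be held uniform, because the dendrites escape a somatic clamp [4]. This is the *space-clamp problem*. Numerical methods can correct for it, or estimate channel distributions, when the morphology is supplied [5, 6, 7]. The uniqueness theorems that we know for unknown trees require access to the tips. Avdonin and Bell treat the linear cable equation using data at the boundary vertices [8]. Avdonin, Lassas, Lu, Nursultanov and Oksanen treat a semilinear wave equation using all boundary vertices but one [9].

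A single electrode faces two known obstructions. Rall showed that suitably matched branches act as one cylinder [10], and this reduction extends to active membranes [11]. For a uniform passive membrane, even unmatched branches can be replaced by an unbranched cable with the same somatic response [12].

Here we show that the second obstruction disappears for dendrites that are active in the sense of Definition 2.1, and that merging matched branches is then the only ambiguity in the morphology (Theorem 3.1). No genericity of lengths or densities is needed, and the steady potential may be nonuniform. For gates with distinct time constants and nonconstant steady-state curves, we then list all remaining ambiguities in the channel parameters (Theorem 3.6). They are the ones that would remain under perfect space clamp.

The proof uses higher-order linearization, introduced by Kurylev, Lassas and Uhlmann [13]. Salo and Tzou used it for elliptic equations with a single measurement point but spatially distributed inputs [14]. With a single input point we can vary only temporal frequencies, and much of our work goes into choosing them. The idea of separating hidden units by complex poles of their nonlinearity comes from Fefferman's work on sigmoidal networks [15].

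## 2. Methods

### 2.1 Generalized Hodgkin-Huxley cable models

A neuron consists of a soma and a finite metric tree $T$ rooted there. Edges are oriented away from the root, and $|x|$ is the distance from the root. On each edge,

$$\partial_tV=\frac1a\,\partial_x(a\,\partial_xV)-I(x,V,m),\qquad \partial_tm_i=\frac{m_{i,\infty}(V)-m_i}{\tau_i(V)},\tag{1}$$

$$I(x,V,m)=g_L(x)\,(V-E_L(x))+\sum_j g_j(x)\,(V-E_j)\prod_{i\in\Gamma_j}m_i^{p_i}.\tag{2}$$

There are finitely many gates, partitioned into channel types $\Gamma_j$, and the $p_i$ are positive integers. The potential is continuous on $T$. At each vertex other than the root, the axial current $-a\,\partial_xV$ arriving equals the sum of those leaving. In particular, it vanishes at the tips.

Equation (1) is in electrotonic form. For diameter $d$, arclength $\xi$, specific capacitance $C_m$ and axial resistivity $R_i$,

$$dx=(4R_iC_m/d)^{1/2}\,d\xi,\qquad a=\tfrac{\pi}{2}(C_m/R_i)^{1/2}d^{3/2},$$

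and $I$ is the ionic current density divided by $C_m$. When the constants $R_i$ and $C_m$ are known, $T$ and $a$ give the physical lengths and diameters.

On each closed edge we take $a>0$ to be $C^2$, and $g_L\ge0$, $g_j\ge0$ and $E_L$ to be continuous. Jumps are allowed at vertices, which may have degree two. The rates $\alpha_i=m_{i,\infty}/\tau_i$ and $\lambda_i=1/\tau_i$ are meromorphic on $\mathbb C$, and finite and positive on $\mathbb R$. We abbreviate

$$I=G(x,m)V-H(x,m),\qquad \partial_tm=F(V,m)=\alpha(V)-\lambda(V)m,$$

where $\lambda$ is a diagonal matrix.

The neuron starts in a steady state $(V^*,m^*)$ with $V^*(0)=U$, the holding potential. This state is part of the unknown model and need not be uniform or stable. The clamp imposes $V(0,t)=f(t)$ and records

$$J(t)=Cf'(t)+I_{\rm soma}(f,m(0,t))-\sum_{\text{root edges}}a(0)\,\partial_xV(0,t).\tag{3}$$

Here $C\ge0$, and $I_{\rm soma}$ has the form (2) with constant coefficients. Both may vanish.

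If a patch in state $m$ is stepped to the potential $w$, its total conductance starts to change at the rate

$$\Psi(x,w,m)=\partial_mG(x,m)\cdot F(w,m).\tag{4}$$

**Definition 2.1.** A neuron is *active* if, for every $x$ in every closed edge, the function $w\mapsto\Psi(x,w,m^*(x))$ has a pole in $\mathbb C$.

No condition is placed on the soma. Section 3.3 checks this definition for standard channels.

### 2.2 Identifiability and Rall's reduction

We consider structural identifiability, so the data are noise-free. We need only commands of the form

$$f(t)=U+\sum_l\varepsilon_l\,(e^{\sigma_lt}-1).\tag{5}$$

**Definition 2.2.** Two neurons with the same $U$ are *indistinguishable* if, for each finite list of rates $\sigma_l>0$, their clamp currents under (5) agree for all sufficiently small $|\varepsilon|$ and $t>0$.

The *patch* at $x$ is the space-clamped system $m'=F(v,m)$, $m(0)=m^*(x)$, with input $v(t)$ and output $I(x,v,m)$. Two patches are *equivalent* if they have the same $V^*$ and the same output for every continuous input. For somata we also require the same $C$.

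**Definition 2.3.** Two neurons are *isomorphic* if their somata are equivalent and some root-preserving isometry of their trees preserves $a$ and takes each patch to an equivalent patch. Vertices of degree two may be inserted for this comparison.

A *limb* at a vertex is an edge leaving it, together with everything distal to that edge. We regard a limb as a neuron with $C=0$ and $I_{\rm soma}=0$. Two limbs are *similar* if they become isomorphic when $a$ is multiplied by a positive constant on one of them.

Similar limbs at the same vertex can be merged into one by adding their functions $a$. This is Rall's $3/2$ power rule [10, 11]. The potential of the merged neuron, copied onto both limbs, solves the original equations, so $J$ is unchanged. Each merger lowers the number of tips, so the process terminates.

**Definition 2.4.** A neuron is *reduced* if no vertex has two similar limbs. A reduced neuron obtained by mergers is a *reduction* of the original.

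For example, a neuron is reduced whenever its tips lie at distinct distances from the soma.

An example of the kind studied in [12] shows why activity matters. Let $I=g_L(V-U)$ with $g_L$ constant. At Laplace frequency $s$, put $\rho=(s+g_L)^{1/2}$ and $\vartheta=\tanh\rho$. A cylinder of unit length and weight $a$, loaded by the admittance $\rho Y$, has input admittance $\rho a(Y+a\vartheta)/(a+Y\vartheta)$. A chain of three such cylinders with weights $2,\frac23,\frac13$ therefore has admittance

$$\rho\,\frac{\vartheta(3+\vartheta^2)}{1+\vartheta^2}=\rho\,(\tanh\rho+\tanh2\rho).\tag{6}$$

The right side is the admittance of a fork with $a=1$ and branches of lengths $1$ and $2$. The chain and the fork are both reduced, and they are indistinguishable.

### 2.3 Formal responses

A *signal* is a real formal power series $f(\zeta)$ in finitely many variables, with constant term $U$, together with a real rate $\sigma_l>\sigma_0$ for each variable. The threshold $\sigma_0$ is fixed below. We think of $\zeta_l$ as $\varepsilon_le^{\sigma_lt}$, so $\partial_t$ multiplies $\zeta^\nu$ by $\nu\cdot\sigma$.

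We solve (1) in formal series with constant term $(V^*,m^*)$ and $V(0)=f$. The coefficients $(v,\mu)$ of a nonconstant monomial of rate $s$ satisfy

$$(s+\lambda^*)\mu=F_V^*v+R_1,\qquad L_sv=-R_0-I_m^*\cdot(s+\lambda^*)^{-1}R_1,\tag{7}$$

where

$$L_sv=-a^{-1}(av')'+(s+q_s)v,\qquad q_s=G^*+I_m^*\cdot(s+\lambda^*)^{-1}F_V^*.$$

Stars denote evaluation at the steady state. The terms $R_1$ and $R_0$ collect the products of lower coefficients that arise from $F$ and $I$, respectively.

Choose $M>2\max\|\lambda^*\|$ so that $|q_s|\le M-1$ whenever $|s|>M$. With $v(0)=0$ and the vertex conditions, $-a^{-1}(av')'$ is self-adjoint and nonnegative in $L^2(T,a\,dx)$. Hence $L_s$ has a holomorphic inverse on the two half-planes

$$\operatorname{Re}s>M\qquad\text{and}\qquad\operatorname{Im}s<-M.\tag{8}$$

When comparing two neurons, we take $\sigma_0$ larger than $M$ and than the growth bound of the linearized clamped equation, for both of them. Every signal then has a unique formal solution, and (3) gives a formal clamp current $\Lambda f$. The same $M$ serves for every part of the tree distal to a point.

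Let $\varphi_s$ solve $L_s\varphi_s=0$ with $\varphi_s(0)=1$ and the vertex conditions. For real $s>M$ it is positive, by the maximum principle. The coefficient of $\zeta^\nu$ in $V(x)$ is $\varphi_{\nu\cdot\sigma}(x)f_\nu$ plus terms in lower coefficients of $f$. Consequently,

$$f\mapsto V(x)\ \text{ maps onto the signals with constant term }V^*(x).\tag{9}$$

**Lemma 2.1.** *Indistinguishable neurons have the same $\Lambda$.*

*Proof.* Each coefficient of $\Lambda f$ involves finitely many coefficients of $f$, so we may take $f$ to be a polynomial. Apply the command $f(\varepsilon e^{\sigma t})-f(\varepsilon)+U$, which has the form (5).

Subtract the steady state from $(V,m)$, and subtract from $V$ the deviation of the command from $U$. Then (1) becomes

$$y'+\mathcal Ay=\mathcal N(t,y,\varepsilon),\qquad y(0)=0,$$

with the potential in $L^2(T,a\,dx)$ and the gates in $H^1(T)$. Here $\mathcal A$ is positive and self-adjoint, and $\mathcal N$ is analytic for $y\in D(\mathcal A^{7/8})$. This domain controls the potential in $C^1$ on each edge, so $J$ is analytic in $(t,y,\varepsilon)$.

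Solutions of such equations are analytic in $(t,\varepsilon)$ for $t>0$ [16, Section 3.4]. They exist on any given bounded time interval when $\varepsilon$ is small. The Taylor coefficients $J_\nu(t)$ in $\varepsilon$ are therefore analytic on $0<t<\infty$, so they agree for the two neurons at all times.

Each $y_\nu$ solves the linearized equation, forced by the command and by products of lower coefficients. By the choice of $\sigma_0$, variation of constants and induction on $|\nu|$ show that $e^{-(\nu\cdot\sigma)t}y_\nu(t)$ converges in $D(\mathcal A^{7/8})$ as $t\to\infty$, and that the limits give the formal solution. Thus $e^{-(\nu\cdot\sigma)t}J_\nu(t)$ tends to the coefficient of $\zeta^\nu$ in $\Lambda f$. ∎

**Lemma 2.2.** *Two patches, or two somata, with the same $V^*$ and the same formal current for every signal are equivalent.*

*Proof.* Let $m$ list the gates of both patches. Consider functions $P(v,m)$ that are polynomial in $m$, with coefficients analytic in $v\in\mathbb R$. Call $P$ *null* if it vanishes on the formal solution for every signal $v$.

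Add to a signal a new variable $\eta$ of rate $s$. The coefficient of $\eta$ in $m$ is $O(1/s)$, coefficientwise in $\zeta$. For somata, letting $s\to\infty$ first shows that the capacitances agree. The same limit shows that $\partial_vP$ is null whenever $P$ is.

By Taylor's formula about $v$, each $\partial_v^kP(V^*,m)$ is then null. By analyticity, so is $P(w,m)$ for each fixed real $w$. Applying this to the time derivative of a null polynomial $P(m)$, we find that null polynomials are preserved by the vector fields

$$X_w=F(w,m)\cdot\partial_m,\qquad w\in\mathbb R.$$

The null polynomials up to a given degree thus form a finite-dimensional space invariant under every $X_w$, and they vanish at $m^*$. Along a true solution $m(t)$, the values of a basis satisfy a homogeneous linear ODE with zero initial data. So they vanish for all $t$. Since $I-\tilde I$ is null, so are $G-\tilde G$ and $H-\tilde H$, and the outputs agree. ∎

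## 3. Results and Discussion

### 3.1 Identifiability of the dendritic tree

**Theorem 3.1.** *Two active neurons with the same holding potential are indistinguishable if and only if their reductions are isomorphic.*

*In particular, among reduced active neurons, the somatic data determine the tree, the function $a$, the steady potential and the space-clamped response of every patch.*

The main difficulty arises at branch points, where only the sum of the limb currents is available. We will show that the currents of active limbs are linearly independent unless two are proportional. We can then work outward from the soma.

#### 3.1.1 High-frequency responses

Let $\mathbb H$ be the open upper half-plane. Call a real sequence $K\to+\infty$ *tuned* if $e^{\mathrm iK\ell_e}\to1$ for every edge length $\ell_e$ under consideration.

**Lemma 3.2.** *Consider a limb whose first edge has length $\ell$, and put $\kappa(x)=(a(0)/a(x))^{1/2}$ on that edge. There are functions*

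$$A^\pm(x,z)=a(x)^{-1/2}c_e^\pm(z)\,e^{\pm\mathrm iz|x|}\qquad(x\text{ in the edge }e),$$

*holomorphic in $z\in\mathbb H$, with the following properties.*

*(a) If $K$ is tuned and $s=-(K+z+o(1))^2$, then uniformly in $x$,*

$$\varphi_s(x)=e^{\mathrm iK|x|}A^+(x,z)+e^{-\mathrm iK|x|}A^-(x,z)+o(1).$$

*(b) As $y\to+\infty$, we have $A^+(x,\mathrm iy)=\kappa(x)e^{-y|x|}(1+O(e^{-2y\ell}))$ on the first edge. On the other edges $A^+(x,\mathrm iy)=O(e^{-y\ell})$, and on all edges $A^-(x,\mathrm iy)=O(e^{-y\ell})$.*

*(c) On the first edge, $c^-$ is not identically zero.*

*Proof.* Define the $c_e^\pm$ by the following square linear system. The sum $A^++A^-$ is continuous and equals $1$ at the root. The quantity $a(A^+-A^-)$ obeys the same vertex conditions as the axial current.

Consider the flux

$$a(|A^+|^2-|A^-|^2)=\operatorname{Re}\big[(A^++A^-)\,\overline{a(A^+-A^-)}\big].$$

It is conserved at vertices and vanishes at tips. Along an edge $e$ it drops by

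$$(1-e^{-2\ell_e\operatorname{Im}z})\Big(\max_e a|A^+|^2+\max_e a|A^-|^2\Big).$$

The flux at any point is therefore the sum of the drops beyond it. For the homogeneous system the flux at the root is zero, so all coefficients vanish. Hence the system is invertible for $z\in\mathbb H$.

(a) Write $s=-k^2$. The function $u=a^{1/2}\varphi_s$ solves $u''+k^2u=Wu$, with $W$ and $\operatorname{Im}k$ bounded. By variation of constants, $L_s\varphi=0$ has on each edge a basis of solutions with

$$\varphi^\pm=a^{-1/2}e^{\pm\mathrm ik|x|}+O(1/K),\qquad \frac{(\varphi^\pm)'}{\mathrm ik}=\pm a^{-1/2}e^{\pm\mathrm ik|x|}+O(1/K).$$

Since $e^{\mathrm iK|x|}\to1$ at every vertex, the vertex conditions in this basis converge to the invertible system above.

(b) The flux at the end of the first edge is nonnegative, so $|c^-|\le e^{-2y\ell}|c^+|$ on that edge. Together with $c^++c^-=a(0)^{1/2}$, this gives the estimates there. It also shows that the flux leaving that edge is $O(e^{-2y\ell})$, which bounds all later drops.

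(c) The entries of the system are entire in $z$, so $c^\pm$ extend meromorphically to $\mathbb C$. Replacing $z$ by $-z$ and exchanging $c^+$ with $c^-$ preserves the system. Hence $c^-(z)=c^+(-z)$, which is not identically zero by (b). ∎

Next, add *probes* to a signal, replacing $f$ by $f+\eta_1+\dots+\eta_n$, where the new variable $\eta_l$ has rate $s_l$. Let $\Lambda^{[n]}$ be the coefficient of $\eta_1\cdots\eta_n$ in the current. It is a series in $\zeta$, and all statements about it are meant coefficientwise.

By (7) and (8), $\Lambda^{[n]}$ is holomorphic where all $\operatorname{Re}s_l>M$ and where all $\operatorname{Im}s_l<-M$. These two convex regions overlap. A linear relation among currents that holds for all signals therefore also holds for $\Lambda^{[n]}$ in the second region.

**Lemma 3.3.** *Let $n\ge2$ and $z_0,\dots,z_n\in\mathbb H$. Let $K_0,\dots,K_n$ be tuned, with $K_l/N\to k_l>0$ along a sequence $N\to\infty$. Suppose that*

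$$s_l=-(K_l+z_l)^2\quad(1\le l\le n),\qquad s_0:=s_1+\dots+s_n=-(K_0+z_0+o(1))^2.$$

*Then for a limb,*

$$s_0\Lambda^{[n]}=\int a\,\big(\Phi^{(n)}+\beta\,\Psi^{(n-1)}\big)\,\varphi_{s_0}\varphi_{s_1}\cdots\varphi_{s_n}\,dx+o(1),\qquad \beta=\sum_{l=1}^n\frac{k_0^2}{k_0^2-k_l^2}.\tag{10}$$

*Here $\Phi^{(n)}=\partial_mI\cdot\partial_V^nF$ and $\Psi^{(n-1)}=\partial_mG\cdot\partial_V^{n-1}F$ are evaluated on the formal solution $(V,m)$ for $f$. For an isolated soma, $s_0\Lambda^{[n]}\to\Phi^{(n)}+\beta\Psi^{(n-1)}$.*

*Proof.* For nonempty $S\subset\{1,\dots,n\}$, let $V_S$ and $m_S$ be the coefficients of $\eta^S=\prod_{l\in S}\eta_l$, and put $s_S=\sum_{l\in S}s_l$. The monomial $\eta^S\zeta^\nu$ has a rate $s$ with $|s|\asymp N^2$ and $-\operatorname{Im}s\asymp N$.

Suppose $L_sv=R$ and $v(0)=0$. The imaginary and real parts of $\int a\bar v\,L_sv$ give $\|v\|_2=O(N^{-1})\|R\|_2$ and $\|v'\|_2=O(1)\|R\|_2$. Since $\|v\|_\infty^2=O(\|v\|_2\|v'\|_2)$, we obtain

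$$\|v\|_\infty=O(N^{-1/2})\|R\|_2.\tag{11}$$

We claim that, uniformly in $x$,

$$V_{\{l\}}=\varphi_{s_l}+O(N^{-1/2}),\qquad V_S=O(N^{-5/2})\ \ (|S|\ge2),\qquad m_S=O(N^{-2}).\tag{12}$$

Use induction on $|S|+|\nu|$ in (7). For the monomial $\eta_l$ we have $v=\varphi_{s_l}$, which is bounded by Lemma 3.2(a). For every other monomial, $v(0)=0$ and $R_0,R_1=O(1)$, so (11) gives $v=O(N^{-1/2})$. In both cases $\mu=O(N^{-2})$.

Now let $|S|\ge2$. Because $I$ is affine in $V$, each term of $R_0$ contains a coefficient of some $m_{S'}$ or a lower coefficient of $V_S$. Hence $L_sv=O(N^{-2})$, and (11) completes the proof of (12).

Inserting (12) into the gate equation gives

$$s_S\,m_S=\partial_V^{|S|}F(V,m)\prod_{l\in S}\varphi_{s_l}+O(N^{-1/2}).\tag{13}$$

For $S=\{1,\dots,n\}$, the coefficient of $\eta^S$ in $I$ is

$$I_S=\partial_mI\cdot m_S+\sum_{l=1}^nV_{\{l\}}\,\partial_mG\cdot m_{S\setminus\{l\}}+O(N^{-5/2}).\tag{14}$$

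The coefficient $v$ of $\zeta^\nu$ in $V_S$ satisfies $L_sv=-(I_S)_\nu+q_sv$, with $s=s_0+\nu\cdot\sigma$. Green's formula gives

$$-a(0)v'(0)=\int a\,\varphi_s\,(I_S)_\nu\,dx+O(N^{-5/2}).$$

By Lemma 3.2(a), $\varphi_s=\varphi_{s_0}+o(1)$. Multiplying by $s_0$ and using (13) and (14) proves (10).

For a soma, the same computation of $I_S$ applies with $V_{\{l\}}=1$ and $V_S=0$ for $|S|\ge2$. The capacitive current does not contribute, since it is linear. ∎

#### 3.1.2 Independence of limbs

For a limb with index $b$, write $V_b(r)$ and $\kappa_b(r)$ for the values at distance $r$ along its first edge. Call a map on signals *somatic* if it is the difference of the formal currents of two isolated somata. The zero map is somatic.

**Theorem 3.4.** *Let limbs $1,\dots,B$ be active, with the same holding potential. Suppose that $\sum_b\theta_b\Lambda_b$ is somatic, where the $\theta_b$ are nonzero real numbers. Then there is $\delta>0$ such that, for each $r\in(0,\delta)$, some $b\ne1$ satisfies*

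$$\kappa_b(r)=\kappa_1(r)\qquad\text{and}\qquad V_b(r)=V_1(r)\ \text{ for every signal.}\tag{15}$$

*In particular $B\ge2$, and $\Lambda_b/a_b(0)=\Lambda_1/a_1(0)$ for some $b\ne1$.*

*Proof.* **Step 1: choice of frequencies.** Fix $n\ge4$. Choose positive $k_1,\dots,k_{n-1}$ with $k_1=k_2$. Let $P$ be their sum and $Q$ the sum of their squares, and set

$$k_0=\tfrac12(P+Q/P),\qquad k_n=\tfrac12(P-Q/P)>0.$$

Then

$$k_0+k_n=k_1+\dots+k_{n-1},\qquad k_0^2=k_1^2+\dots+k_n^2.\tag{16}$$

The form $Q$ is positive definite in at least two free parameters, so $Q/P$ is not linear in them. A signed sum $\sum_{l=0}^n\pm k_l$ can therefore vanish identically only if $k_0$ and $k_n$ have one sign and all the others have the opposite sign. For a dense open set of parameters, these two are the only signed sums that vanish. We use parameters in this set.

As $k_3\to\infty$ with the other free parameters fixed, $k_n$ stays bounded, so $\beta\to\infty$. Thus $\beta$ takes at least two values on our parameter set.

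Fix $\gamma>0$. For finitely many real frequencies $\omega$, the times $t$ at which all $e^{\mathrm i\omega t}$ are within a given distance of $1$ meet every interval of some fixed length. This is Bohr's almost periodicity. We can therefore choose a tuned sequence $D$, and then a real sequence $N$, such that $D^2/N\to\gamma$ and all $Nk_l$ are tuned. Put

$$K_1=Nk_1+D,\qquad K_2=Nk_2-D,\qquad K_l=Nk_l\ \text{ otherwise.}$$

Given $z_1,\dots,z_n\in\mathbb H$, the equality $k_1=k_2$ and (16) give

$$\sum_{l=1}^n(K_l+z_l)^2=N^2k_0^2+2N\Big(\gamma+\sum_{l=1}^nk_lz_l\Big)+o(N).$$

So Lemma 3.3 applies with $z_0=(\gamma+\sum_{l=1}^nk_lz_l)/k_0$. The offset $D$ lets us vary $z_0$ while the other $z_l$ stay fixed.

**Step 2: passage to the limit.** Insert Lemma 3.2(a) into (10) and expand the product. The resulting phases are $\exp(\mathrm i|x|\sum\pm K_l)$. For the two sign patterns of Step 1, the sum is exactly zero. For all others its modulus tends to infinity, and the Riemann-Lebesgue lemma removes those terms. Hence

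$$\sum_b\theta_b\int a_b\big(\Phi_b^{(n)}+\beta\Psi_b^{(n-1)}\big)\big(\Pi_b^++\Pi_b^-\big)\,dx=\text{const},$$

where

$$\Pi^\pm=A^\mp(x,z_0)\,A^\mp(x,z_n)\prod_{l=1}^{n-1}A^\pm(x,z_l).$$

The constant is the somatic contribution and does not depend on the $z_l$.

As $\gamma$ varies, $z_0$ traces a half-line. By holomorphy, the identity holds on all of $\mathbb H^{n+1}$. Subtracting the identities for two values of $\beta$ gives

$$\sum_b\theta_b\int a_b\,\Psi_b^{(n-1)}\big(\Pi_b^++\Pi_b^-\big)\,dx=\text{const}.\tag{17}$$

**Step 3: localization.** Let $\ell_0$ be the length of the shortest first edge. Put $z_1=\mathrm iy$ and let $y\to\infty$. By Lemma 3.2(b), the left side of (17) equals

$$\int_0^{\ell_0}e^{-yr}Z(r)\,dr+O(e^{-y\ell_0}),$$

where

$$Z(r)=\sum_b\theta_b\,a_b\,\kappa_b\,\Psi_b^{(n-1)}A_b^-(r,z_0)A_b^-(r,z_n)\prod_{l=2}^{n-1}A_b^+(r,z_l).$$

This tends to zero, so the constant in (17) is zero and the integral is $O(e^{-y\ell_0})$. An integrable function on $(0,\ell_0)$ whose Laplace transform is $O(e^{-y\ell_0})$ as $y\to+\infty$ vanishes almost everywhere [17, Lemma A.2.1]. Since $Z$ is continuous, $Z=0$.

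By Lemma 3.2(c), we can choose $z\in\mathbb H$ such that $\omega_b=\theta_b\,c_b^-(z)^2$ is nonzero for every $b$, where $c_b^-$ belongs to the first edge. Put $z_0=z_n=z$ and $z_2=\dots=z_{n-1}=\mathrm iy$. Multiply $Z(r)$ by $e^{2\mathrm izr+(n-2)yr}$ and let $y\to\infty$. This gives

$$\sum_b\omega_b\,\kappa_b(r)^{n-1}\,\Psi_b^{(n-1)}=0\qquad(0\le r\le\ell_0,\ n\ge4).$$

These are the derivatives of order at least three, at $h=0$, of

$$\sum_b\omega_b\,\Psi_b\big(r,\ V_b(r)+\kappa_b(r)h,\ m_b(r)\big).\tag{18}$$

Each $\zeta$-coefficient of (18) is meromorphic in $h\in\mathbb C$. It is therefore a polynomial of degree at most two, so all poles in (18) must cancel.

**Step 4: matching the poles.** Let $p$ be a pole of $\Psi_1(0,\cdot,m_1^*(0))$. It is not real. By continuity of the Laurent coefficients, it remains a pole of $\Psi_1(r,\cdot,m_1^*(r))$ for small $r$. Put

$$h_*=\frac{p-V_1^*(r)}{\kappa_1(r)},\qquad w_b=V_b^*(r)+\kappa_b(r)h_*.$$

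As $r\to0$, every $w_b$ tends to $p$. The poles of the rates form a discrete set. So there is $\delta>0$, independent of the signal, such that for $r<\delta$ either $w_b=p$ or no rate has a pole at $w_b$.

Only limbs with $w_b=p$ contribute to the principal part of (18) at $h_*$. For these, taking imaginary parts gives $\kappa_b(r)=\kappa_1(r)$, and then $V_b^*(r)=V_1^*(r)$.

For these limbs, write the principal part of $\Psi_b(r,w,m_b(r))$ at $p$ as $\sum_j\rho_{bj}(\zeta)(w-p)^{-j}$, a finite sum. Put $u=\kappa_1(r)(h-h_*)$ and $\Delta_b=V_b(r)-V_b^*(r)$. Cancellation of the poles says that

$$\sum_{b:\,w_b=p}\ \sum_j\frac{\omega_b\,\rho_{bj}(\zeta)}{(u+\Delta_b(\zeta))^j}=0,$$

after expansion in powers of $\zeta$. Clearing denominators shows that this is also an identity of rational functions of $u$ over the fraction field of $\mathbb C[[\zeta]]$. Some $\rho_{1j}$ is nonzero. By uniqueness of partial fractions, $\Delta_b=\Delta_1$ for some $b\ne1$ with $w_b=p$.

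So far $b$ may depend on the signal. Suppose that, for each $b\ne1$ with $\kappa_b(r)=\kappa_1(r)$, some signal $f_b$ gave $V_b(r)\ne V_1(r)$. Write the $f_b$ in disjoint sets of variables. Then the single signal $U+\sum_b(f_b-U)$ would give $V_b(r)\ne V_1(r)$ for all these $b$, a contradiction. This proves (15).

Finally, one $b$ satisfies (15) along a sequence $r\to0$. Since $V_b(0)=V_1(0)$, it follows that $V_b'(0)=V_1'(0)$ for every signal, which is the last assertion. ∎

**Corollary 3.5.** *Under the same hypotheses, group together the limbs that have the same map $\Lambda_b/a_b(0)$. Then $\sum\theta_ba_b(0)=0$ within each group, and so $\sum_b\theta_b\Lambda_b=0$.*

*Proof.* Write the contribution of each group as a multiple of the current of one of its limbs, and discard the groups whose coefficient is zero. If any remained, Theorem 3.4 would place two representatives in the same group. ∎

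#### 3.1.3 Proof of Theorem 3.1

Mergers and isomorphisms preserve $J$, which gives one direction. Mergers also preserve activity. By Lemma 2.1, it remains to show that two reduced active neurons with the same $U$ and the same $\Lambda$ are isomorphic. We use induction on their total number of edges.

Apply Corollary 3.5 to the limbs at both roots, with $\theta=1$ for the first neuron and $\theta=-1$ for the second. The somata then have equal formal currents, so they are equivalent by Lemma 2.2. Each group contains limbs from both neurons, with equal totals of $a(0)$. If there are no limbs, we are done.

*More than two limbs in total.* Any two limbs in one group have the same $\Lambda$ after $a$ is rescaled on one of them. They are reduced, and together they have fewer edges than the original pair. By induction they are similar. Since the neurons are reduced, each group contains exactly one limb from each. These two limbs have the same $a(0)$, so they are isomorphic.

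*One limb from each neuron.* Here $a(0)=\tilde a(0)$ and the limb currents agree. Let $\ell$ be the length of the shorter first edge. Let $r_0\in[0,\ell]$ be maximal such that $a=\tilde a$ and $V=\tilde V$ on $[0,r_0]$ for every signal.

The axial currents at $r_0$ agree, by hypothesis if $r_0=0$ and by differentiation otherwise. By (9), the parts of the two neurons distal to $r_0$ have the same $\Lambda$. If $r_0<\ell$, both parts are limbs, and (15) with $B=2$ extends the agreement beyond $r_0$. Hence $r_0=\ell$.

Equation (1) now shows that the formal ionic currents agree on $[0,\ell]$. By (9) and Lemma 2.2, the patches there are equivalent. The parts distal to $\ell$ are reduced and active, have the same $\Lambda$, and have fewer edges in total. They are isomorphic by induction. ∎

### 3.2 Consideration of the channel parameters

Theorem 3.1 recovers the response of each patch. We now ask which parameters these responses determine.

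**Theorem 3.6.** *Consider two reduced active neurons that are indistinguishable, and identify their trees by Theorem 3.1. Suppose that, in each neuron, the functions $\tau_i$ are pairwise distinct, no $m_{i,\infty}$ is constant, and every channel type is present somewhere.*

*Then the channels and gates can be matched so that the exponents $p_i$, the reversal potentials $E_j$ and the functions $\tau_i$ agree. Moreover, there are constants $c_i>0$ and $d_i$ such that*

$$\tilde m_{i,\infty}=c_i\,m_{i,\infty}+d_i,\qquad g_j(x)=\tilde g_j(x)\prod_{i\in\Gamma_j}c_i^{p_i}$$

*throughout the tree and at the soma.*

*The shift $d_i$ is zero unless its channel consists of one gate with exponent one. The leak current of the first neuron exceeds that of the second by $\sum d_i\,\tilde g_j(x)(V-E_j)$, summed over such channels.*

*Proof.* Fix a pair of corresponding patches, and discard the channels whose density there is zero. We use the null polynomials from the proof of Lemma 2.2. Let $\mathcal S$ be the space of constant vector fields that preserve them. By Taylor's formula, every null polynomial vanishes on $m^*+\mathcal S$.

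The bracket $[X_w,X_{w'}]$ lies in $\mathcal S$, since its components are the constants

$$\lambda_i(w)\lambda_i(w')\big(m_{i,\infty}(w')-m_{i,\infty}(w)\big).\tag{19}$$

Bracketing again with $X_w$ shows that $\mathcal S$ is invariant under every diagonal matrix $\lambda(w)$. So $\mathcal S$ is a direct sum over the classes of gates that share a function $\tau$. Each class has at most one gate from each neuron. By (19), its summand is nonzero.

Now $G-\tilde G$ is null, and all its first partial derivatives at $m^*$ are nonzero. Therefore $\mathcal S$ contains no coordinate vector. Each class must then contain one gate from each neuron. Its summand is spanned by $(1,c_i)$, where $c_i=\partial_iG/\partial_i\tilde G>0$ at the steady state.

Formula (19) now gives $\tilde m_{i,\infty}=c_im_{i,\infty}+d_i$. The matching and these constants depend only on the kinetics, so they are the same at every patch. Since the patches have the same $V^*$, vanishing on $m^*+\mathcal S$ gives the polynomial identities

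$$G(m)=\tilde G(cm+d),\qquad H(m)=\tilde H(cm+d).$$

Distinct nonconstant monomials of $G$ have no variable in common. Suppose $d_i\ne0$ in a channel of $\tilde G$ with total degree at least two. Then $\tilde G(cm+d)$ would contain both the top monomial of that channel and its quotient by $m_i$. These share a variable, which is impossible. Comparing coefficients in the two identities gives the remaining assertions. ∎

Conversely, these changes of parameters leave every patch response unchanged, so the list of ambiguities is exact. For a channel of total degree at least two, the combination

$$g_j(x)\prod_{i\in\Gamma_j}m_{i,\infty}(V)^{p_i}$$

found in [3] is identifiable as a function of both position and potential. Each density profile is identifiable up to one constant for the whole cell.

The exponents are identifiable here for any number of gates. Our data include time-varying commands, however, whereas the conjecture in [3] concerns a single step.

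### 3.3 Applications

#### 3.3.1 Standard channel models

In the classical model, with depolarization from rest measured in mV, the rate

$$\beta_h(w)=\frac1{e^{(30-w)/10}+1}$$

has a pole at $30+10\pi\mathrm i$. No other rate has a pole there, and the coefficient of $\beta_h$ in $\Psi$ is $-g_{\rm Na}m^3h$. Likewise, only $\alpha_n$ has a pole at $10+20\pi\mathrm i$, and its coefficient is $4g_{\rm K}n^3(1-n)$.

A neuron with these channels is therefore active if $g_{\rm Na}+g_{\rm K}>0$ on every closed edge. With the kinetics known, $c_i=1$ and $d_i=0$ in Theorem 3.6. Among reduced neurons of this kind, somatic data thus determine $T$, $a$, $g_{\rm Na}(x)$, $g_{\rm K}(x)$ and the leak current exactly.

A Boltzmann curve with midpoint $V_{1/2}$ and slope factor $k$ has a pole at $V_{1/2}+\mathrm i\pi k$. A gate with this steady-state curve makes the membrane active wherever its channel is present, provided that $1/\tau$ is finite and nonzero at the pole and that no other gate has a singular rate there. Different channels may supply the pole in different parts of the cell.

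#### 3.3.2 The fork and the chain

Give the fork and the chain of Section 2.2 the same uniform classical HH membrane, held at rest. Their linearized admittances still agree, because (6) holds with $\rho^2=s+q_s$. No measurement of the linear response at rest separates them. Both are now reduced and active, so by Theorem 3.1 their nonlinear responses differ.

#### 3.3.3 Other gating schemes

The proof of Theorem 3.1 does not use independence of the gates. It applies unchanged when $G$ and $H$ are polynomials in $m$ and $\lambda(V)$ is a meromorphic matrix that is real, finite and invertible for real $V$. The theorem therefore also covers neurons containing Markov channel models, as long as Definition 2.1 holds.

## 4. Conclusions

For active HH cable models, the lack of space clamp hides only whether a limb is single or is split into similar copies. Among reduced neurons, somatic responses determine the electrotonic morphology and the behavior of the membrane at every point. Under the additional hypotheses of Theorem 3.6, the channel parameters are as identifiable as they would be if every patch were clamped separately.

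These results are structural. The proof uses an infinite family of noise-free responses and continues them analytically in time and frequency. It gives no stability estimate, and we expect the recovery of distal structure from noisy data to be severely ill-conditioned. What the theorems exclude is exact compensation between morphology, densities and kinetics, beyond the transformations listed above.

Some hypothesis on the membrane is necessary, as (6) shows. We have not determined whether the pole condition can be weakened to admit membranes whose rates are all entire, such as pure exponentials. Cells with passive segments, calcium-dependent gating, or kinetics that vary continuously with position also lie outside the present results.
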